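# Quantified Reachability in Small Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability for neural networks is NP-complete, but polynomial once the number of ReLU nodes is bounded. We ask whether small networks stay easy when their inputs are quantified existentially and universally in turn. For one hidden layer and one output compared with a threshold, the problem is polynomial for two hidden nodes and PSPACE-hard for three. With some constant number of hidden nodes it is as hard as for arbitrary networks, namely complete for alternating exponential time with polynomially many alternations. Without any ReLU node, three output inequalities give PSPACE-completeness and constantly many give EXPTIME-completeness. We also classify every fixed quantifier pattern. There, networks without ReLU nodes stay in coNP, while a single ReLU node reaches every level of the polynomial hierarchy.

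**Keywords:** neural network verification, computational complexity, quantifier alternation, quantified linear programming

## 1. Introduction

Neural networks that take part in critical decisions should come with guarantees. The basic problem behind such guarantees is reachability: does some admissible input produce an output that satisfies a given specification? This problem is NP-complete [9, 13]. Many guarantees, however, need more than one quantifier. If some inputs are set by a controller and others by its environment, one after the other, then the question is whether the controller can *force* a valid output.

Sälzer and Lange [13] showed that NP-hardness holds for one hidden layer and one output already. They also located its source: if the number of ReLU nodes is bounded, reachability reduces to a bounded number of linear programs, however many inputs there are. Their article ends by asking what quantifier alternation does to the problem. We put these two points together and ask: **does a bound on the number of nodes still make reachability easy when quantifiers alternate?**

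Recent work treats alternation for networks of unbounded size. Wurm [18] derives upper bounds in the polynomial hierarchy from a theorem of Sontag [15] and proves a backdoor problem $\Sigma_2^p$-complete. Myrisiotis [11] proves surjectivity $\Pi_2^p$-complete. Hardness of plain reachability is known for few inputs [8] and for narrow, deep networks [2]. All of these reductions let the number of ReLU nodes grow.

Without ReLU nodes, our problem is quantified linear programming, which Subramani [17] proved coNP-hard. PSPACE-hardness is known for the more general quantified linear implications [4] and for hierarchically specified linear programs [10]. These reductions let the number of inequalities grow. Closest in spirit is the result of Nguyen and Pak [12] that alternation makes integer programming hard in fixed dimension. That result depends on integrality, whereas all our inputs range over real intervals.

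In Section 3 we determine where tractability ends. With $k$ ReLU nodes and $m\ge1$ output inequalities, the problem is in P if $k+m\le2$ and PSPACE-hard otherwise. In particular, quantified linear programming with just three inequalities, besides the ranges of the variables, is PSPACE-complete. For one hidden layer and one thresholded output, the boundary lies between two and three hidden nodes.

In Section 4 we show that a constant number of nodes attains the complexity of the unrestricted problem, which is that of the whole first-order theory of real addition. These small networks therefore admit no polynomial algorithm, unconditionally. The main tool replaces a long list of inequalities by moves of the universal player.

In Section 5 we fix the pattern of quantifier blocks and allow any number of output inequalities. Then the first ReLU node makes all the difference, and any fixed number of further ones makes none. Section 6 lists what remains open.

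## 2. Preliminaries

A *neural network* (NN) $N$ is a layered graph computing a function on $\mathbb R^n$. Each non-input node applies the identity or $\mathrm{ReLU}(z)=\max(0,z)$ to an affine function of the previous layer. All numbers are rational and written in binary. An instance of QReach is a sentence
$$Q_1x_1\in I_1\ \dots\ Q_nx_n\in I_n:\ \varphi(N(x_1,\dots,x_n)),$$
where $Q_i\in\{\exists,\forall\}$, the $I_i$ are nonempty compact intervals, and $\varphi$ is a conjunction of non-strict linear inequalities. The question is whether the sentence is true.

We write QReach$(k,m)$ for the restriction to at most $k$ ReLU nodes and at most $m\ge1$ inequalities in $\varphi$. An equation counts as two inequalities. Giving each inequality its own output node makes the specification *simple* in the sense of [13]: it only bounds single variables. An instance is *shallow* if $N$ has one hidden layer, consisting of ReLU nodes, and one identity output $y$, and $\varphi$ is $y\le\tau$.

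We read an instance as a game between players ∃ (she) and ∀ (he). The *value* of a continuous function $f$ under a quantifier prefix is obtained by replacing ∃ with min and ∀ with max. Thus ∃ can force $f\le0$ if and only if the value is at most $0$.

For $k=0$, the partial plays of a given length that are winning for ∃ form a convex set. This follows by backward induction, as projections and intersections preserve convexity. Hence ∀ may then be restricted to endpoints of intervals [17]. Copying each existential variable for each sequence of preceding endpoints gives an equivalent linear program of exponential size. So the case $k=0$ is in EXPTIME.

Let AEXP$_{\rm poly}$ be the class of languages decided by alternating machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXPTIME. We use three facts about the first-order theory of $(\mathbb R,+,<)$ with rational coefficients.

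- **(F1)** The theory is AEXP$_{\rm poly}$-complete [1].
- **(F2)** For a fixed total number of variables, quantifiers can be eliminated in polynomial time, since each elimination step of [6] is polynomial.
- **(F3)** For a fixed number of quantifier blocks, a true sentence $\exists\boldsymbol x\,\psi$ has a rational witness $\boldsymbol x$ of polynomial size [15].

Quantifying the node values innermost turns any instance into a sentence of this theory. So QReach is in AEXP$_{\rm poly}$.

## 3. Hardness starts at three nodes

### 3.1. Membership in P and in PSPACE

The easy cases reduce to a convex function of one variable.

**Lemma 3.1.** Let $\alpha,\beta$ be affine, let $\Sigma_0\subseteq[0,1]\cap\mathbb Q$ be finite with $0,1\in\Sigma_0$, and let $h:\Sigma_0\to\mathbb Q$. The value of $f=\max_{\sigma\in\Sigma_0}(\alpha+\sigma\beta+h(\sigma))$ under a given prefix is computable in polynomial time.

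*Proof.* Let $\alpha=a_0+\sum a_ix_i$ and $\beta=b_0+\sum b_ix_i$, with partial sums $\alpha_i,\beta_i$ after $i$ moves. Let $\Sigma$ consist of $\Sigma_0$ and all numbers $-a_i/b_i$ in $[0,1]$. A hat denotes the least concave majorant on $[0,1]$. We show that the value after $i$ moves has the form
$$\max_{\sigma\in\Sigma}\,(\alpha_i+\sigma\beta_i+h_i(\sigma)).$$
For $i=n$, take $h_n=\hat h$. If $Q_i=\forall$, exchanging two maxima gives
$$h_{i-1}(\sigma)=h_i(\sigma)+\max_{x\in I_i}x(a_i+\sigma b_i).$$
If $Q_i=\exists$, replace $h_i$ by $\hat h_i$ and $\Sigma$ by $[0,1]$, which does not change the maximum. The minimax theorem gives
$$h_{i-1}(\sigma)=\hat h_i(\sigma)+\min_{x\in I_i}x(a_i+\sigma b_i).$$
This function is piecewise linear with breakpoints in $\Sigma$, so we may return to $\Sigma$.

Computing $\hat h_i$ only uses convex combinations with coefficients $(\sigma-\sigma')/(\sigma''-\sigma')$ formed from $\Sigma$. Each step therefore multiplies a common denominator by a fixed integer of polynomial length, and magnitudes grow additively. ∎

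**Theorem 3.2.** QReach$(k,m)$ is in P for $k+m\le2$. So is QReach for shallow instances with at most two hidden nodes.

*Proof.* Lemma 3.1 decides whether ∃ can force $f\le0$. With the quantifiers exchanged, it also decides whether she can force $f\ge0$. Two linear inequalities have the form $\max(\alpha,\alpha+\beta)\le0$. One inequality with one ReLU node has the form $\pm\max(\alpha,\alpha+\beta)\le0$. This proves the first claim.

For the second claim, the condition is $\pm\mathrm{ReLU}(\alpha)\pm\mathrm{ReLU}(\beta)\le\tau$. If the signs differ, one ReLU can be dropped: $\mathrm{ReLU}(\alpha)-\mathrm{ReLU}(\beta)\le\tau$ means $\alpha-\mathrm{ReLU}(\beta)\le\tau$ for $\tau\ge0$, and $\mathrm{ReLU}(\alpha)-\beta\le\tau$ for $\tau<0$. If the signs agree, the condition compares $\max(0,\alpha,\beta,\alpha+\beta)$ with a number $\tau'$. It is then trivial, or equivalent to $f\le0$ or $f\ge0$ for
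$$f=\max\big(\alpha-\tau',\ \beta-\tau',\ (\alpha+\beta-\tau')/2\big).$$
Lemma 3.1 applies to $\alpha$ and $\beta-\alpha$ with $\Sigma_0=\{0,\frac12,1\}$. ∎

**Lemma 3.3.** QReach$(0,3)$ is in PSPACE.

*Proof.* Write the condition as $v_0+\sum x_iv_i\le0$ with $v_i\in\mathbb R^3$. Let $C_i\subseteq\mathbb R^3$ be the set of partial sums from which ∃ wins after $i$ moves. It is a full-dimensional polyhedron whose recession cone is the negative orthant.

For $Q_i=\forall$, we obtain $C_{i-1}$ by shifting the inequalities of $C_i$. For $Q_i=\exists$, we add a segment to $C_i$. Each edge then creates at most one new facet, so by Euler's formula the number of facets grows at most fourfold. To compute the facets, perform one Fourier–Motzkin step, delete duplicates up to scaling, and delete every inequality implied by at most three others.

Each such step is computable in space logarithmic in its input. It multiplies bit lengths by at most a constant and adds a polynomial. All descriptions therefore have exponential length. The $n$ steps can be composed in polynomial space by recomputing bits on demand. ∎

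### 3.2. PSPACE-hardness

Three inequalities are too few to attach a Boolean gadget to each variable. We instead pass through a betting game whose state is a single number.

**Definition 3.4.** A *bet* is a pair $(a,c)$ of nonnegative rationals, its stake and its fee. It acts on functions $g:\mathbb R\to\mathbb R$ by
$$(\Gamma_{a,c}\,g)(s)=\max\Big(g(s),\ \frac{g(s+a)+g(s-a)}2-c\Big).$$
The *worth* of a list of bets $(a_1,c_1),\dots,(a_M,c_M)$ is the function $\Gamma_{a_1,c_1}\cdots\Gamma_{a_M,c_M}|\cdot|$.

Every worth is convex and 1-Lipschitz. By convexity, a bet with fee $0$ simply takes the average.

We reduce from *subset-sum games*, given by natural numbers $T$ and $A_i,B_i,E_i,F_i$ for $1\le i\le r$. In round $i$, the first player picks $A_i$ or $B_i$, and then the second picks $E_i$ or $F_i$. The second player wins if the picked numbers sum to $T$. Deciding the winner is PSPACE-complete [5].

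**Lemma 3.5.** From a subset-sum game one can compute in polynomial time a list of bets and rationals $s_0,\tau$ and $\varepsilon>0$ with the following property. The worth at $s_0$ is at least $\tau+\varepsilon$ if the second player wins, and at most $\tau-\varepsilon$ otherwise.

*Proof.* Assume that all given numbers are divisible by $4$, and let $K$ be their sum plus $4$. Define the even integers
$$u_i=\tfrac12|A_i-B_i|,\qquad e_i=E_i+4^iK,\qquad f_i=F_i+4^iK,$$
$$s_0=\sum_i\big(\tfrac12(A_i+B_i)-4^iK\big)-T.$$
Consider a gambler who starts at $s_0$. In round $i$ his position changes by $\pm u_i$. He may then accept a change by $\pm e_i$, and afterwards one by $\pm f_i$. Each sign is a fresh fair coin. Let $\omega$ be his best probability of ending at $0$.

Let the optional changes be $\kappa_ie_i$ and $\kappa_i'f_i$, with $\kappa_i,\kappa_i'\in\{-1,0,1\}$. The final position differs from $K\sum_i4^i(\kappa_i+\kappa_i'-1)$ by less than $K$. As $|\kappa_i+\kappa_i'-1|\le3$, it can be $0$ only if $\kappa_i+\kappa_i'=1$ for all $i$. So in each round the gambler must accept exactly one optional change and obtain the sign $+$. This has probability $\frac12$ for either choice, and it amounts to a move of the second player.

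Hence $2^r\omega$ is the second player's best winning probability against a uniformly random opponent. We get $\omega=2^{-r}$ if the second player wins, and $\omega\le2^{-r}-4^{-r}$ otherwise.

A probability is not convex in the position, so we hide it in a parabola. Let $P\ge2$ be the least power of two with $P\ge|s_0|+\sum_i(u_i+e_i+f_i)$. The worth of $(1,0),(2,0),(4,0),\dots,(P/2,0)$ is the average of $|s+u|$ over the odd integers $u$ with $|u|<P$. It equals $|s|$ for $|s|\ge P$, and $(s^2+P^2)/(2P)$ for even $s$ with $|s|\le P$. Put the bet with stake $2P$ and fee $2P-(P^2+1)/(2P)$ in front. At these even points, the worth becomes
$$\frac{\max(s^2,1)+P^2}{2P}=\frac{s^2+P^2+[s=0]}{2P}.$$

In front of this list put, for $i=1,\dots,r$ in this order, the three bets
$$(u_i,0),\qquad(e_i,\ e_i^2/(2P)),\qquad(f_i,\ f_i^2/(2P)).$$
Starting from $s_0$, these bets only lead to even points of $[-P,P]$. Averaging over $s\pm a$ increases $s^2$ by $a^2$, and the fees of the optional bets cancel exactly this increase. By backward induction, the worth at $s_0$ is
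$$\frac{s_0^2+P^2+\sum_iu_i^2+\omega}{2P}.$$
Let $\tau$ be this expression with $2^{-r}-4^{-r}/2$ in place of $\omega$, and let $\varepsilon=4^{-r}/(4P)$. ∎

Next we remove the coins. As in binomial hedging [3], an average is a min-max:
$$\tfrac12(X+Y)=\min_h\max(X+h,\ Y-h).$$
The difficulty is that the sign of $h$ depends on the opponent's choice, which is not a linear effect. We obtain it by letting ∀ push a coordinate far to one side, and charging ∃ for bringing it back.

**Lemma 3.6.** Given a list of bets, $s_0$ and $\varepsilon>0$, one can compute in polynomial time a prefix and affine functions $q,s,p$ of its variables with the following property. The values of both
$$\max(s,\ |q|-s)+p\qquad\text{and}\qquad|q|+|s|+p$$
are within $\varepsilon/2$ of the worth at $s_0$.

*Proof.* Let $S_i=|s_0|+a_1+\dots+a_{i-1}$, and put
$$B=2S_{M+1}+\max_ic_i+1,\qquad\delta=\min\Big(1,\frac{\varepsilon}{2MB}\Big),\qquad\rho_i=\delta^{M+1-i}.$$
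Initially $s=s_0$ and $p=0$, and ∃ chooses $q\in[-B/\rho_1,B/\rho_1]$. Then $M$ rounds are played. In round $i$ write $a,c,\rho$ for $a_i,c_i,\rho_i$, and let $L=2B/\rho$. The round has the prefix
$$\forall t_+,t_-\in[0,1]\quad\exists w_0\in[-L,L]\quad\exists w_+,w_-\in[0,2L],$$
and it adds the following amounts to $q$, $s$ and $p$:
$$\begin{aligned}
\Delta q&=2L(t_+-t_-)-(w_0+w_+-w_-),\\
\Delta s&=a(t_+-t_-),\\
\Delta p&=\rho(w_++w_-)-(2B+c)(t_++t_-).
\end{aligned}$$
All numbers have polynomial length.

Fix either payoff. Let $V_i(q,s)$ be the value of rounds $i,\dots,M$ when started at $(q,s)$ with $p=0$. This function is convex. Let $g_i$ be the worth of bets $i,\dots,M$, and let $\eta_i=(M+1-i)\delta B$. We claim that for $|s|\le S_i$:

1. $V_i(q,s)\ge g_i(s)-\eta_i+\max(0,\rho_i|q|-B)$ for all $q$;
2. $V_i(q^*,s)\le g_i(s)+\eta_i$ for some $q^*$ with $\rho_i|q^*|\le B$.

For $i=1$ this proves the lemma. For $i=M+1$, both payoffs equal $|s|$ at $q=0$ and are at least $\max(|s|,|q|-|s|)$ everywhere. The claim then follows from $2|s|\le B$.

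Assume the claim for $i+1$, and write $g=g_{i+1}$. The cheapest way for ∃ to obtain $w_0+w_+-w_-=z$ costs $D(z)=\rho\max(0,|z|-L)$. So the value just before her moves in round $i$ is the convex function
$$U(q,s)=\min_{|z|\le3L}\big(V_{i+1}(q-z,s)+D(z)\big).$$
For $j\in\{-1,0,1\}$ we have
$$D(2jL+w)\ge2B|j|+j\rho w,\quad\text{with equality if }|w|\le L.\tag{1}$$
Since $\max(0,X)\ge\delta X$ and $\rho=\delta\rho_{i+1}$, part 1 gives $V_{i+1}(q,s)\ge g(s)-\eta_i+\rho|q|$. Together with (1), this yields, for all $q$ and $|s|\le S_{i+1}$,
$$U(q+2jL,s)\ge g(s)+2B|j|+j\rho q-\eta_i.\tag{2}$$
If $\rho|q|\le B$, take $q^*$ from part 2 and $z=2jL+q-q^*$. Then $|q-q^*|\le L$ and $\rho|q^*|\le\delta B$, so
$$U(q+2jL,s)\le g(s)+2B|j|+j\rho q+\eta_i.\tag{3}$$

By convexity, ∀ has an optimal move with $t_+,t_-\in\{0,1\}$. The move $(1,1)$ is worse for him than $(0,0)$. Hence
$$V_i(q,s)=\max_{j\in\{-1,0,1\}}\big(U(q+2jL,\ s+ja)-(2B+c)|j|\big).$$
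Define
$$G(q,s)=\max\big(g(s),\ g(s+a)+\rho q-c,\ g(s-a)-\rho q-c\big).$$
By (2), $V_i\ge G-\eta_i$ for all $q$. By (3), $V_i\le G+\eta_i$ for $\rho|q|\le B$.

Averaging the last two entries shows $G\ge g_i(s)$. As $g$ is 1-Lipschitz, we also have
$$G\ge g(s)-a-c+\rho|q|\ge g_i(s)-2a-c+\rho|q|.$$
Since $2a+c\le B$, part 1 follows. For part 2, choose $\rho q^*=\frac12(g(s-a)-g(s+a))$. Then $\rho|q^*|\le a\le B$ and $G(q^*,s)=g_i(s)$. ∎

**Theorem 3.7.** QReach$(k,m)$ is PSPACE-hard whenever $k+m\ge3$, and QReach$(0,3)$ is PSPACE-complete. QReach is also PSPACE-hard for shallow instances with three hidden nodes.

*Proof.* By Lemmas 3.5 and 3.6, ∃ can keep either payoff at most $\tau$ exactly if the second player loses the subset-sum game. PSPACE is closed under complement, so it remains to express this condition.

- For $(k,m)=(0,3)$, use $s+p\le\tau$ and $\pm q-s+p\le\tau$.
- For $(1,2)$, use $2\,\mathrm{ReLU}(q)-q\pm s+p\le\tau$.
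- For $(2,1)$, use $2\,\mathrm{ReLU}(q)+2\,\mathrm{ReLU}(s)+(p-q-s)\le\tau$.

For a shallow instance, replace the last bracket by $\mathrm{ReLU}(p-q-s+C)-C$, with $C$ so large that this node is always active. Membership for $(0,3)$ is Lemma 3.3. ∎

## 4. Constantly many nodes are as hard as arbitrarily many

### 4.1. Replacing inequalities by moves

We use an intermediate formalism with many inequalities but little memory.

**Definition 4.1.** A *program* is a quantified conjunction of linear inequalities over compact intervals, in which some existential variables may be declared *Boolean* and then range over $\{0,1\}$. It is *linear* if it has no Boolean variables. It has *width* at most $d$ if, for every $i$, fewer than $d$ of the variables $x_1,\dots,x_{i-1}$ share an inequality with one of $x_i,\dots,x_n$.

Two gadgets will be useful. For $b\in[0,1]$, let
$$\mathrm{bool}(b)=b-2\,\mathrm{ReLU}(b-\tfrac12)=\min(b,1-b).$$
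Up to sign, this is the repaired Boolean gadget of [13]. We have $\mathrm{bool}(b)\le0$ exactly for $b\in\{0,1\}$.

All norms below are maximum norms unless indicated otherwise. For points $a,a',z$ of a box of diameter $\Delta$ and $u\in[0,1]$, let $\mathrm{sel}(u;a,a';z)$ stand for the linear conditions
$$\|z-a\|\le2\Delta u,\qquad\|z-a'\|\le2\Delta(1-u).$$
They force $z=a$ if $u=0$ and $z=a'$ if $u=1$. For every $u$, they allow at least one of these two choices.

**Lemma 4.2.** A program of width $d$ can be translated in polynomial time into an equivalent instance of QReach$(1,2d+10)$ whose only non-linear inequality is $\mathrm{bool}(b)\le0$. A linear program of width $d$ can be translated into an equivalent instance of QReach$(0,2d+1)$.

*Proof.* **Step 1: one Boolean variable.** Let the Boolean variables range over $[0,1]$. After the $i$-th of them, $b_i$, insert $\forall u_i\in[0,1]\,\exists z_i\in[0,1]$ with $\mathrm{sel}(u_i;z_{i-1},b_i;z_i)$, where $z_0=0$. Require only that the last $z_i$, called $z$, lies in $\{0,1\}$.

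If ∃ plays Boolean values, she can keep all $z_i$ Boolean. If some $b_i$ is fractional, ∀ can force $z=b_i$. So the program is equivalent to the original one. Its width has grown by at most $3$, and we now write $d$ for the new width. For linear programs, skip this step and all later references to $z$ and $b$.

**Step 2: moves and tests.** We rewrite the program as a game on a position $s\in\mathbb R^d$, initially $0$. In a *move*, one player picks $t$ from an interval, and $tv$ is added to $s$ for a fixed vector $v$. A *test* is an inequality $\nu\cdot s\le\theta$ with $\nu\ne0$. Player ∃ wins if every test holds when it is reached and $z\in\{0,1\}$.

For each variable $x_i$ in turn, choose a coordinate $r$ that holds no variable which is still needed. Let ∃ move along this coordinate, with a range large enough to clear it, and test $s_r\le0$ and $-s_r\le0$. Then let the owner of $x_i$ move by $x_i$ along it. Finally, test all inequalities whose last variable is $x_i$. This game is equivalent to the program.

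Number the tests $\nu_j\cdot s\le\theta_j$ *backwards*, from the last, $j=1$, to the first, $j=J$. Each $\nu_j$ is orthogonal to $(1,\gamma,\dots,\gamma^{d-1})$ for fewer than $d$ integers $\gamma$. Changing to a basis of $d$ such vectors, we may therefore assume that no entry $\nu_{j,r}$ is zero. After scaling the tests, we may also assume that $|\nu_{j,r}|$ increases with $j$ for each $r$.

**Step 3: one convex function that stores all tests.** Let $R\ge1$ bound the total length of all moves, and let $R_j=4^jR$. Then
$$R+2\sum_{1\le i<j}R_i\le R_j.\tag{4}$$
Let $w_0$ range over $[-R,R]^d$. For $j\ge1$, let $w_j$ range over the box in which $w_{j,r}$ lies between $0$ and $2R_j\,\mathrm{sgn}(\nu_{j,r})$. Define the convex function
$$\Phi(s)=\min\Big\{\sum_{j\ge1}\nu_j\cdot w_j\ :\ s=w_0+\dots+w_J\Big\},$$
with $\min\emptyset=\infty$. In each coordinate, the minimum uses up the summands of the appropriate sign in the order of their indices, because their prices increase. Hence $\Phi(s)=0$ for $\|s\|\le R$.

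Let $y_j$ be the point at which $w_j$ is half used up in every coordinate, that is,
$$y_{j,r}=\mathrm{sgn}(\nu_{j,r})\Big(R+R_j+\sum_{i<j,\ \nu_{i,r}\nu_{j,r}>0}2R_i\Big).$$
Then $\|y_j\|\le2R_j$ by (4), and
$$\Phi(y_j+s)=\Phi(y_j)+\nu_j\cdot s\qquad\text{for }\|s\|\le R_j.\tag{5}$$

**Step 4: jumps instead of tests.** Replace test $j$ by a *jump*, in which ∀ picks $t_j\in[0,1]$ and adds $t_jy_j$ to the position. The *cost* of a play with final position $s_{\rm fin}$ is $\Phi(s_{\rm fin})-\sum_jc_jt_j$. We define the constants $c_1,c_2,\dots$ in this order.

Suppose that $t_i=0$ at all jumps before jump $j$, and that ∀ plays $t_j=1$ at position $s$. By (4), every continuation ends within distance $R_j$ of $y_j$. By (5), its cost is
$$\nu_j\cdot s+\Phi(y_j)-c_j+\sum_{\text{later moves}}t\,(\nu_j\cdot v)+\sum_{i<j}t_i(\nu_j\cdot y_i-c_i).\tag{6}$$
Each remaining variable occurs in just one summand. Call ∃ *greedy* if she minimises each of her summands, and ∀ greedy if he maximises each of his. Choose $c_j$ so that (6) equals $\nu_j\cdot s-\theta_j$ when both are greedy. Then a greedy ∃ guarantees at most this cost, and a greedy ∀ guarantees at least this cost.

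The $c_j$ have a common denominator of polynomial length, and $|c_j|\le C+\sum_{i<j}|c_i|$ for some $C$ of polynomial length. So they have polynomial length too.

The new instance consists of the moves and jumps, followed by $\exists w_0,\dots,w_J$ and $\exists b\in[0,1]$. Its conditions are
$$s_{\rm fin}=\sum_{j\ge0}w_j,\qquad\sum_{j\ge1}(\nu_j\cdot w_j-c_jt_j)\le0,\qquad|b-z|\le\sum_jt_j,\qquad\mathrm{bool}(b)\le0.$$
The first two make up $2d+1$ inequalities, and they can be met exactly if the cost is at most $0$. The other two add three inequalities. With the increase of width in Step 1, this gives the stated counts.

**Step 5: correctness.** Suppose ∀ wins the game of Step 2. He follows his strategy and plays $t_j=0$ as long as the tests hold. If a test fails, he jumps with $t_j=1$ and continues greedily, which makes the cost positive. If no test fails, then $z\notin\{0,1\}$ and all $t_j$ are $0$, so no suitable $b$ exists.

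Now suppose ∃ wins the game of Step 2. She has to cope with fractional jumps. To do so she maintains $J+1$ imagined plays, all of which use the actual ordinary moves of ∀.

- In play $0$, all jump variables are $0$ and she follows her winning strategy. Its cost is $0$.
- Play $j\ge1$ agrees with play $0$ until jump $j$, where the jump variable is $1$. Afterwards it uses the actual values $t_i$ for $i<j$, and she is greedy. Its cost is at most $0$, because play $0$ passes test $j$.

Give these plays the weights
$$\lambda_0=\prod_i(1-t_i),\qquad\lambda_j=t_j\prod_{i>j}(1-t_i),$$
which sum to $1$. In the actual play, ∃ uses the weighted average of her imagined moves. She can compute it in time: all plays whose jump is still to come agree with play $0$, and their total weight together with $\lambda_0$ depends only on past jumps.

The weighted average of the $i$-th jump variable is $\lambda_i+t_i\sum_{j>i}\lambda_j=t_i$. So the whole actual play is the weighted average of the imagined ones. By convexity, its cost is at most $0$. Finally, she lets $b$ be the value of $z$ in play $0$. This value is Boolean, and $|b-z|\le1-\lambda_0\le\sum_jt_j$. ∎

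### 4.2. Hardness for programs of constant width

It remains to simulate long computations in constant width. We use the classical halving trick, in the form with a single recursive call (see [7]).

**Lemma 4.3.** Let $E$ be a binary relation on a fixed box $X$, defined by a fixed program with free variables. Its $2^n$-fold composition is defined by a program of size $O(n)$ and constant width. This program is linear if the given one is.

*Proof.* By the properties of sel, $E^{2t}(a,b)$ is equivalent to
$$\exists c\in X\ \forall u\in[0,1]\ \exists a',b'\in X:\ \mathrm{sel}\big(u;(a,c),(c,b);(a',b')\big)\wedge E^t(a',b').$$
Unfold this $n$ times. Only $a',b'$ are passed on from one level to the next. ∎

Turing machines are simulated, with polynomial overhead, by finite automata with two stacks of bits. We let halting states idle. Following Siegelmann and Sontag [14], we store a stack in one real number: the content $b_1b_2\dots$, top first and padded with zeros, becomes $x=\sum_i2b_i3^{-i}\in[0,1]$. Pushing $b$ gives $(x+2b)/3$, and popping $b$ gives $3x-2b$.

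**Lemma 4.4.** For some constant $d$, deciding linear programs of width $d$ is EXPTIME-hard.

*Proof.* Fix a two-stack machine for an EXPTIME-complete language, and encode its state by indicator variables. The top bit of $x$ is $\mathrm{ReLU}(3x-1)-\mathrm{ReLU}(3x-2)$. For $b\in\{0,1\}$ and $x\in[0,1]$, the product $bx$ is $\mathrm{ReLU}(b+x-1)$. So, as in [14], a fixed ReLU network with bounded node values performs one step.

Replace its biases by a constant node in each layer, pad its depth to a power of two, and arrange its weight matrices cyclically in one block matrix $A$. After scaling the initial vector, we obtain the following EXPTIME-hard problem. We are given $\xi_0$ and $T=2^n$ such that the sequence $\xi_{t+1}=\mathrm{ReLU}(A\xi_t)$ stays in $[0,1]^D$. The question is whether the coordinate of $\xi_T$ for the rejecting state is $0$.

We enforce this recursion by complementary slackness. Fix $\theta\in(0,\frac12]$ with $\|\theta A^\top y\|\le\frac12$ for all $y\in[0,2]^D$. On the box $[0,1]^D\times[0,2]^D\times[0,2D]$, let $E$ relate $(x,y,e)$ to $(x',y',e')$ if
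$$x'\ge Ax,\qquad y\le\mathbf 1+\theta A^\top y',\qquad e=\mathbf 1\cdot x'+\theta e'.$$
Consider $E$-paths of length $T$ with the linear boundary conditions
$$x_0=\xi_0,\qquad e_0=y_0\cdot A\xi_0,\qquad y_T=0,\qquad e_T=0.$$
Put $\bar y_t=\mathbf 1+\theta A^\top y_{t+1}-y_t\ge0$. Telescoping gives
$$\sum_{t<T}\theta^t\big(y_t\cdot(x_{t+1}-Ax_t)+\bar y_t\cdot x_{t+1}\big)=e_0-y_0\cdot A\xi_0.\tag{7}$$
The right side is $0$, and all factors on the left are nonnegative. Moreover, $y_t+\bar y_t\ge\frac12\mathbf 1$. So in each coordinate $x_{t+1}$ equals $Ax_t$ or $0$. As it is at least both, $x_t=\xi_t$ for all $t$.

Conversely, such a path exists. Take $x_t=\xi_t$, and define $y_t$ and $e_t$ backwards from $y_T=0$ and $e_T=0$. Let $y_t$ equal $\mathbf 1+\theta A^\top y_{t+1}$ in the coordinates where $A\xi_t\ge0$, and $0$ elsewhere. All values lie in the box. The left side of (7) vanishes, which gives the condition on $e_0$.

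Add the condition on the rejecting coordinate of $x_T$ and apply Lemma 4.3. ∎

**Lemma 4.5.** For some constant $d$, deciding programs of width $d$ is AEXP$_{\rm poly}$-hard.

*Proof.* Fix a complete language. Membership of a word $w$ can be written as $\exists X_1\forall X_2\dots\forall X_{2p}:\ \Pi(w,X_1,\dots,X_{2p})$. Here $p$ is polynomial in $|w|$, the $X_i$ are strings of $2^p$ bits, and $\Pi$ is decidable in exponential time.

Take a fixed two-stack machine with an additional instruction that reads one bit. Its stacks initially hold $w$. Whenever it is started, it reads exactly $2^p$ bits, stores them and stops. In its $2p$-th run it also evaluates $\Pi$ and leaves the result on top of its first stack. Each run takes at most $2^n$ steps, with $n$ polynomial in $|w|$.

The bits come from a register $x\in[0,1]$. Reading $b$ may lead to any $x'\in[0,1]$ with $x=(b+x')/2$. Every real allows at least one string of length $2^p$. Every such string is the only one allowed by the midpoint of its dyadic interval.

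A configuration consists of four numbers: the state, the two stacks and the register. The step relation $E$ is a fixed finite union of polytopes, one for each transition. It is therefore defined by a fixed program with one Boolean selector for each polytope.

For $i=1,\dots,2p$, our program lets the owner of $X_i$ choose $x_i\in[0,1]$. Then ∃ chooses configurations $a_i,b_i$ subject to three conditions:

- $a_i$ has the start state, the register $x_i$, and the stacks of $b_{i-1}$ (the initial stacks if $i=1$);
- $b_i$ has the stop state;
- $E^{2^n}(a_i,b_i)$ holds.

The variables that Lemma 4.3 needs for the third condition are quantified directly after $b_i$. At the end we require the first stack of $b_{2p}$ to be at least $\frac23$. Only $b_i$ is needed after phase $i$, so the width is constant.

Choosing $b_i$ commits ∃ to a string allowed by $x_i$. There always is such a string, and the owner of $x_i$ can enforce any string. So the program is true exactly if $w$ is in the language. ∎

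Lemmas 4.2, 4.4 and 4.5, together with the upper bounds of Section 2, give the main result of this section.

**Theorem 4.6.** There is a constant $m_0$ such that, for all $m\ge m_0$ and $k\ge1$, QReach$(0,m)$ is EXPTIME-complete and QReach$(k,m)$ is AEXP$_{\rm poly}$-complete.

**Corollary 4.7.** There is a constant $h$ such that QReach for shallow instances with $h$ hidden nodes is AEXP$_{\rm poly}$-complete. In particular, it is not in P, and unrestricted QReach reduces to it in polynomial time.

*Proof.* The conditions $\alpha_1\le0,\dots,\alpha_{m-1}\le0$ and $\mathrm{bool}(b)\le0$ from Lemma 4.2 are equivalent to
$$\sum_i\mathrm{ReLU}(\alpha_i)+\mathrm{ReLU}(b)-2\,\mathrm{ReLU}(b-\tfrac12)\le0.$$
The time hierarchy theorem excludes membership in P. ∎

## 5. One ReLU node reaches every level of the polynomial hierarchy

We now fix the *pattern* $\pi$, the alternating word over $\{\exists,\forall\}$ that lists the quantifier blocks. Let $\pi'$ arise from $\pi$ by deleting a final ∀, if there is one, and then a final ∃, if there is one. If $\pi'$ has length $\ell\ge1$, let $\mathcal C(\pi')$ be $\Sigma_\ell^p$ or $\Pi_\ell^p$, according to whether it starts with ∃ or ∀.

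### 5.1. Membership

After eliminating identity nodes, the $i$-th inequality of an instance reads
$$\alpha_i(x)+H_i(\beta(x))\le0.$$
Here $\alpha_i$ is affine, and $\beta(x)\in\mathbb R^k$ collects the direct affine contributions of the inputs to the $k$ ReLU nodes. The continuous function $H_i$ is computed by these nodes. We also use that the facets of an affine image of a box in fixed dimension can be listed in polynomial time.

First, the hardness results above really need unbounded alternation.

**Theorem 5.1.** For fixed $\pi$, $k$ and $m$, QReach$(k,m)$ with pattern $\pi$ is in P.

*Proof.* Replace each block by its contribution to $(\alpha_1,\dots,\alpha_m,\beta)$. This contribution ranges over an image of a box in $\mathbb R^{m+k}$. Only constantly many variables remain, so (F2) applies. ∎

From now on, the number of inequalities is unbounded.

**Lemma 5.2.** For fixed $\pi$ and $k$, the problem is in P if $\pi'$ is empty, and in $\mathcal C(\pi')$ otherwise.

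*Proof.* Consider first the pattern $\exists x\forall y$. Split $\alpha_i=\alpha_i'(x)+\alpha_i''(y)$ and $\beta=\beta'(x)+\beta''(y)$. Let $Z_i\subseteq\mathbb R^{1+k}$ be the image of the box of $y$ under $(\alpha_i'',\beta'')$. Inequality $i$ holds for all $y$ exactly if $\alpha_i'(x)+G_i(\beta'(x))\le0$, where
$$G_i(t)=\max_{(a,u)\in Z_i}\big(a+H_i(t+u)\big).$$
The graph of the continuous function $G_i$ is definable with constantly many variables. By (F2), we can compute polynomially many hyperplanes in $\mathbb R^k$ such that every $G_i$ is a known affine function on each closed cell of their arrangement. There are polynomially many cells, and for each of them it remains to solve a linear program in $x$. This covers all patterns with empty $\pi'$.

In general, apply (F3) block by block, to the sentence or its negation. It allows the blocks of $\pi'$ to range over rationals of polynomial size. The remaining blocks are decided in polynomial time as above. ∎

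**Lemma 5.3.** For fixed $\pi$ and $k=0$, the problem is in coNP.

*Proof.* Pad the prefix to blocks $\exists x_1\forall y_1\dots\exists x_r\forall y_r\exists x_{r+1}$ with $n$ variables in total. A *scenario* of length $i$ is a sequence of vertices of the boxes of $y_1,\dots,y_i$.

For a set $S$ of scenarios of length $i$, define a system $L(S)$ as follows. It has one copy of $x_{j+1}$ for each prefix of length $j<i$ that occurs in $S$. For each scenario, it requires the resulting partial play to be winning for ∃. These are convex conditions. If the instance is true, every $L(S)$ is solvable.

If the instance is false, the system for the empty scenario is unsolvable. Suppose $L(S)$ is unsolvable. Since ∀ may be restricted to vertices, the system for all one-step extensions of members of $S$ is unsolvable too. It has at most $n|S|$ real variables. By Helly's theorem, some $n|S|+1$ or fewer of the extensions already give an unsolvable system.

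After $r$ steps we have an unsolvable system with at most $(n+1)^r$ scenarios. With one copy of $x_{r+1}$ per scenario, it is an ordinary linear program. So these scenarios are a certificate of falsity that can be checked in polynomial time. ∎

### 5.2. Hardness

The universal player can aim a single Boolean gadget at any variable he distrusts.

**Theorem 5.4.** Fix $\pi$ and $k$, and consider QReach with pattern $\pi$ and at most $k$ ReLU nodes. If $\pi'$ is empty, the problem is in P. Otherwise it is coNP-complete for $k=0$ and $\mathcal C(\pi')$-complete for every $k\ge1$.

*Proof.* Only hardness remains. A nonempty $\pi'$ ends in ∀. So quantified Boolean formulas with pattern $\pi'$ and a matrix in disjunctive normal form are $\mathcal C(\pi')$-complete [16]. From such a formula we build an instance with pattern $\pi'\exists$, in which all variables range over $[0,1]$.

For each universal variable $y$ outside the last universal block, add a variable $b$ to the next existential block. Require $|b-y|\le\frac12$, and use $b$ in place of $y$ in the matrix. Let $b_1,\dots,b_\ell$ be these new variables together with the existential variables of the formula.

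For each term of the matrix, put a variable $t_j$ in the final existential block. Require $t_j$ to be at most each literal of the term, reading $\neg x$ as $1-x$. Also require $\sum_jt_j\ge1$.

On Boolean assignments, suitable $t_j$ exist exactly if the matrix is true. By convexity, they exist for all values of the last universal block if they exist for all Boolean values. So the instance is equivalent to the formula, provided that all $b_i$ are Boolean. For $\pi'=\forall$ there are no $b_i$. This gives coNP-hardness for $k=0$, as in [17].

To force the $b_i$ to be Boolean, add $u\in[0,1]^\ell$ to the last universal block and $z$ to the final block. With $\boldsymbol e_i$ the $i$-th unit vector, require
$$\mathrm{bool}(z)\le0\qquad\text{and}\qquad|z-b_i|\le\|u-\boldsymbol e_i\|_1\quad\text{for all }i.$$
The right-hand sides are affine on $[0,1]^\ell$. If $b_i$ is fractional, ∀ wins by playing $u=\boldsymbol e_i$. If all $b_i$ are Boolean, ∃ can meet these conditions: at most one right-hand side is below $1$, and she lets $z$ be the corresponding $b_i$, or $0$ if there is none. The instance has one ReLU node. ∎

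## 6. Conclusion and outlook

Bounding the number of ReLU nodes makes reachability easy, but this does not survive quantifier alternation. Three hidden nodes give PSPACE-hardness, and constantly many give the full complexity of real addition. For fixed $k$ and $m$ with $k+m\ge3$, tractability returns once the number of alternations is bounded as well.

Several questions remain. First, our constants $m_0$ and $h$ depend on fixed machines, and we have not tried to minimise them. By Lemma 3.3, three linear inequalities do not give EXPTIME-hardness unless PSPACE equals EXPTIME. We do not know whether four do, or whether QReach$(1,2)$ and QReach$(2,1)$ lie in PSPACE.

Second, our classification counts inequalities rather than outputs. It does not settle the special case of QReach$(1,2)$ in which both inequalities bound the same output.

Finally, the reductions in Sections 3 and 4 use numbers of exponentially different magnitudes. Sälzer and Lange showed that NP-hardness survives with very few weight values. It would be interesting to know what remains of our lower bounds when both the number of non-input nodes and the set of admissible constants are fixed.

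## References

[1] L. Berman. The complexity of logical theories. *Theor. Comput. Sci.* 11, 1980.

[2] O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.

[3] J. Cox, S. Ross, M. Rubinstein. Option pricing: a simplified approach. *J. Financ. Econ.* 7, 1979.

[4] P. Eirinakis, S. Ruggieri, K. Subramani, P. Wojciechowski. On quantified linear implications. *Ann. Math. Artif. Intell.* 71, 2014.

[5] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.* 243, 2015.

[6] J. Ferrante, C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4, 1975.

[7] M. Fischer, M. Rabin. Super-exponential complexity of Presburger arithmetic. *SIAM-AMS Proc.* 7, 1974.

[8] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

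[9] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[10] M. Marathe, H. Hunt III, R. Stearns, V. Radhakrishnan. Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. *SIAM J. Comput.* 27, 1998.

[11] D. Myrisiotis. The complexity of ReLU network surjectivity. arXiv:2612.24241, 2026.

[12] D. Nguyen, I. Pak. The computational complexity of integer programming with alternations. *Math. Oper. Res.* 45, 2020.

[13] M. Sälzer, M. Lange. Reachability in simple neural networks. *Fundam. Inform.* 189(3–4), 2022.

[14] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.

[15] E. Sontag. Real addition and the polynomial hierarchy. *Inf. Process. Lett.* 20, 1985.

[16] L. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.

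[17] K. Subramani. On a decision procedure for quantified linear programs. *Ann. Math. Artif. Intell.* 51, 2007.

[18] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.
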